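# Selective Inference with Survey Data: The Price of a Conservative Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sandwich variance of a stratified sample is conservative, and the excess is often not estimable. This is harmless for Wald intervals. We show that it can drive the coverage of post-Lasso selective intervals to zero, and we determine the cost of restoring coverage. In the Gaussian limit experiment, we construct an interval that is valid for every covariance matrix between $(1-\varepsilon)V$ and the nominal matrix $V$. For every well-conditioned design, selected model and coefficient vector, no valid interval is shorter by more than a dimension-free factor. When the Lasso selects $k$ noise variables out of $p$, the optimal length can be of order $\varepsilon k\sqrt{\log(p/k)}$ standard errors, although a bounded length suffices with known covariance. Randomizing the Lasso lowers this to $\varepsilon\sqrt{k\log(p/k)}$, which is again optimal. We apply the interval to coefficients and average marginal effects in survey logit models.

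**Keywords:** Survey data, Stratification, Conservative variance, Lasso, Selective inference, Optimal confidence intervals

## 1 Introduction

Survey analysts routinely use variance estimators that are too large. Ignoring the strata overstates the variance of a weighted M-estimator (Wooldridge, 2001). The excess cannot be removed if the stratum labels are withheld or one unit is drawn per stratum. The same happens in randomized experiments (Neyman, 1923) and in misspecified regressions with fixed regressors (Abadie et al., 2014). The practice is accepted because a larger variance can only raise the coverage of a Wald interval.

Selective inference (SI) requires coverage conditional on the model chosen by the Lasso (Lee et al., 2016; Taylor and Tibshirani, 2018). Jasiak and Tuvaandorj (2023), henceforth JT, bring it to survey-weighted generalized linear models (GLMs). They observe that weighting correlates the active and inactive Lasso constraints, and they account for this through the sandwich matrix. Their variance calculation takes each score to have mean zero, which holds under exogenous stratification. For strata related to the outcome, the sandwich matrix is only an upper bound. An upper bound on a covariance matrix does not reveal the correlations on which SI depends.

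This paper asks what SI can achieve with such an upper bound. Let $V$ be the nominal covariance, and suppose that the design removes at most a fraction $\varepsilon$ of the variance in any direction. Plugging in $V$ can fail completely, however small $\varepsilon$ is (Proposition 3.1). We have two main results.

First, we find the optimal length of a valid interval, in nominal standard errors, up to constants. It is
$$
\max\Big\{1,\ \max_j\frac{|r_j|+\varepsilon}{u_j}\Big\}. \tag{1.1}
$$
Here $u_j$ is the observed slack of the $j$-th selection constraint, and $r_j$ is its nominal correlation with the estimator. Theorem 3.2 gives an explicit interval of at most this order. Theorem 3.3 shows that every valid procedure needs this order at each value of the coefficients, and not only in the worst case. Thus every constraint contributes, including those that appear unrelated to the coefficient of interest.

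Second, randomized selection reduces the cost but cannot remove it (Theorem 3.4). The table gives the optimal lengths for a strong signal in an orthogonal design, when about $k$ noise variables are also selected (Corollary 3.5).

| | Covariance known | Upper bound only |
|---|---|---|
| Lasso | $1$ | $1+\varepsilon k\sqrt{\log(p/k)}$ |
| Randomized Lasso | $1$ | $1+\varepsilon\sqrt{k\log(p/k)}$ |

The lower bounds also apply to procedures that use all the microdata of a survey with one unit per stratum (Proposition 4.1).

Several earlier studies are close to ours. Bachoc et al. (2020) show that simultaneous intervals tolerate overestimated variances. Tibshirani et al. (2018) use an inflated scalar variance to obtain conservative selective tests under a null hypothesis. With known covariance, Kivaranovic and Leeb (2021) show that polyhedral intervals become long near the boundary of the selection event. Sharp length bounds in a proportional-dimension limit appear in *Poisson Geometry of Selective Inference in Proportional Dimensions* (arXiv:2612.41785).

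Randomized methods use a known or consistently estimated covariance (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025; Perry et al., 2026). Dharamshi et al. (2024) show that a single Gaussian vector with unknown covariance cannot be split into independent parts. Neufeld et al. (2026) review the field. We know of no earlier optimality theory for SI when only an upper bound on the covariance is available.

Our lower bounds use testing arguments in the style of Low (1997) and Ingster and Suslina (2003). The new step is to hide a coordinate behind one of the constraints and let an undetectable change in the covariance carry its selection bias to the target. A decomposition of Bauerschmidt and Bodineau (2019) makes the argument dimension-free.

Section 2 describes the model, and Section 3 states the main results. Section 4 returns to survey samples, and Section 5 concludes. Proofs are in the appendices.

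**Notations and terminology** We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+=\max(x,0)$, and $A\preceq B$ if $B-A$ is positive semidefinite. The length of an interval $C$ is $|C|$. The total variation distance is TV, the standard normal CDF is $\Phi$, and $\phi_{\mu,\Sigma}$ is the $N(\mu,\Sigma)$ density. We use $1/0=\infty$. The nominal level is $1-\alpha$ with $\alpha\in(0,1/2)$.

## 2 Model

Let $(y_i,x_i')'$, $i=1,\dots,n$, be independent, with non-random survey weights $w_i$ and loss $g(y,x'\theta)$. Dots denote derivatives in the second argument. Put $s_i(\theta)=-w_ix_i\dot g(y_i,x_i'\theta)$ and
$$
S(\theta)=n^{-1}\sum_i s_i(\theta),\qquad \hat I(\theta)=n^{-1}\sum_i s_i(\theta)s_i(\theta)',\qquad \hat H(\theta)=-\partial S(\theta)/\partial\theta'.
$$
The population parameter $\theta_n$ solves $\mathrm E S(\theta_n)=0$. Let $H$, $V$ and $\Sigma$ be the limits of $\mathrm E\hat H(\theta_n)$, $\mathrm E\hat I(\theta_n)$ and $\mathrm{Var}(n^{1/2}S(\theta_n))$. Then
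$$
V-\Sigma=\lim n^{-1}\sum_i \mathrm E[s_i(\theta_n)]\,\mathrm E[s_i(\theta_n)]'\succeq0 .
$$

**Example 1** (Stratification related to the outcome). Consider a logit model with two independent regressors, each uniform on $\{-1,1\}$, and $\theta_n=n^{-1/2}\beta$. Sample proportionally from the stratum $\{x_1=x_2=2y-1\}$ and its complement. This is standard stratified sampling in the sense of JT's Example 1. For the slopes, $H=V=I/4$, but $\Sigma=(I-\mathbf 1\mathbf 1'/3)/4$.

**Example 2** (One unit per stratum). Stratum $i$ contributes one sampled cluster, with score total $\xi_i\sim N(m_i,\Sigma)$. The clusters are independent and the stratum means $m_i$ are unknown. The sample covariance of the $\xi_i$ estimates $\Sigma$ plus the between-stratum covariance.

With a penalty of order $n^{-1/2}$, the weighted Lasso has the following limit experiment (see Section 4). We observe
$$
Z\sim N(\mu,\Sigma),\qquad \mu\in\mathbb R^p,\qquad \Sigma\in\mathcal S_\varepsilon\equiv\{\Sigma:(1-\varepsilon)V\preceq\Sigma\preceq V\},
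$$
where $V\succ0$ and $\varepsilon\in[0,1]$ are known. The choice $\varepsilon=1$ assumes only that $V$ is conservative. The Lasso minimizes $\frac12\beta'H\beta-\beta'Z+\lambda\|\beta\|_1$. Up to a null set, it selects the model $M$ with signs $\mathsf s$ exactly when
$$
\mathsf s_j\hat\beta_j>0\ \ (j\in M),\qquad \|Z_{-M}-H_{-M,M}\hat\beta_M\|_\infty<\lambda,\qquad\text{where }\hat\beta_M=H_M^{-1}(Z_M-\lambda\mathsf s). \tag{2.1}
$$
An unpenalized intercept belongs to $M$, has sign zero and contributes no constraint.

More generally, a *cell* is a nonempty polyhedron
$$
K=\{z:u_j(z)\equiv a_j'z-d_j>0,\ j=1,\dots,m\},\qquad a_j'Va_j=1 .
$$
The target is $\tau=\eta'\mu$, where $\eta$ may depend on the cell and $\eta'V\eta=1$. Coefficients of the selected model and of the full model both have this form after scaling. Write $r_j=a_j'V\eta$, $u_j=u_j(Z)$ and
$$
D\equiv\max_j\frac{|r_j|+\varepsilon}{u_j}.
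$$

A closed interval $C$, which may use independent randomization, is *$\varepsilon$-valid* on $K$ if
$$
P_{\mu,\Sigma}[\tau\in C\mid Z\in K]\ge1-\alpha
$$
for all $\mu$ and all $\Sigma\in\mathcal S_\varepsilon$ under which $K$ has positive probability.

## 3 Post-Lasso selection inference

The lower bound for the Lasso uses the following structure.

**Assumption 1** (Box-shaped cell). *We have $K=\{z:(Bz)_i\in J_i\text{ for all }i\}$, where the $J_i$ are intervals, $B$ has full row rank, and $BVB'$ has condition number at most $\kappa$.*

Every Lasso cell (2.1) has this form, with
$$
Bz=\big(H_M^{-1}z_M,\ z_{-M}-H_{-M,M}H_M^{-1}z_M\big).
$$
The columns of $B^{-1}$ are $He_i$ for $i\in M$ and $e_i$ for $i\notin M$. If the eigenvalues of $H$ and $V$ lie in $[1/C_0,C_0]$, then $\|B\|\le1+C_0+C_0^2$ and $\|B^{-1}\|\le1+C_0$. Hence $\kappa$ depends only on $C_0$, and not on $p$, $M$ or $\lambda$. This eigenvalue condition is part of JT's Assumption 1(b).

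### 3.1 The plug-in interval

The plug-in interval is the equal-tailed interval of Lee et al. (2016), computed as if $\Sigma=V$.

**Proposition 3.1** (Failure of the plug-in interval). *Let $p=2$, $H=V=I$, $\varepsilon\in(0,1)$ and $\Sigma=I-(\varepsilon/2)\mathbf 1\mathbf 1'$. Condition on the Lasso selecting only the first variable, with a positive sign. The infimum over $\mu$ of the coverage of the plug-in interval for $\mu_1$ is zero.*

See Appendix A.1 for a proof. After scaling, Example 1 is the case $\varepsilon=2/3$. The failure comes entirely from the inactive constraint.

### 3.2 A valid interval

Define $\underline\rho_\pm$ and $\bar\rho_\pm$ by
$$
\frac1{\underline\rho_\pm}=\max_j\frac{(\mp(1-\varepsilon/2)r_j+\varepsilon/2)_+}{u_j},\qquad
\frac1{\bar\rho_\pm}=\max_j\frac{(\mp(1-\varepsilon/2)r_j-\varepsilon/2)_+}{u_j}.
$$
For $x\in\mathbb R$, let
$$
\underline I_\pm(x)=\int_0^{\underline\rho_\pm}e^{\pm xt-t^2/2}dt,\qquad
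\bar I_\pm(x)=\int_0^{\bar\rho_\pm}e^{\pm xt-(1-\varepsilon)t^2/2}dt .
$$
With $\alpha^*=\alpha/(2-\alpha)$, the proposed interval is
$$
\mathrm{CI}_\varepsilon=\big\{\eta'Z+x:\ \bar I_-(x)\ge\alpha^*\underline I_+(x),\ \ \bar I_+(x)\ge\alpha^*\underline I_-(x)\big\}. \tag{3.1}
$$
Each inequality is monotone in $x$, so the endpoints can be found by bisection. At $\varepsilon=0$, this is the interval of Lee et al. (2016).

**Theorem 3.2** (Validity and length). *On every cell, $\mathrm{CI}_\varepsilon$ is $\varepsilon$-valid, and*
$$
\mathrm{CI}_\varepsilon\subseteq\big[\eta'Z\pm\log(4/\alpha)\max(1,D)\big]. \tag{3.2}
$$

The proof is in Appendix A.2. The right-hand side of (3.2) is therefore a valid interval in closed form.

### 3.3 Optimality

The next result shows that no other method improves on (3.2) by more than a constant factor.

**Theorem 3.3** (Pointwise lower bound). *Let Assumption 1 hold, and let $C$ be any $\varepsilon$-valid interval on $K$. For every $\mu\in\mathbb R^p$, every $\Sigma$ with $(1-\varepsilon/2)V\preceq\Sigma\preceq V$, and every $\delta\in(0,1)$,*
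$$
P_{\mu,\Sigma}\Big[\,|C|\ge\frac{c\,\delta^5}{\kappa}\max(1,D)\ \Big|\ Z\in K\Big]\ge1-2\alpha-\delta ,
$$
*where $c>0$ is an absolute constant. Without Assumption 1, the bound holds with $\kappa=m$.*

The proof is in Appendix A.3. The competitor $C$ may be tailored to the particular $(\mu,\Sigma)$ at which its length is evaluated. The bound holds in particular at $\Sigma=V$, where the plug-in interval would have been correct.

To see where $\varepsilon/u_j$ comes from, note that a small slack has two explanations. It may be the smallest of many ordinary slacks. Alternatively, the mean of that coordinate may lie about $1/u_j$ standard errors outside the cell, so that selection has pushed it to the boundary. Conditional on selection, the data cannot separate the two. Nor can they exclude an error of order $\varepsilon$ in $r_j$. The two possibilities together move the target by about $\varepsilon/u_j$.

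### 3.4 Randomized selection

Now select on $Z+\omega$, where $\omega\sim N(0,\gamma V)$ is independent of $Z$ and $\gamma>0$. The selection event is $\mathcal A=\{Z+\omega\in K\}$. Intervals may use both $Z$ and $\omega$, and $\varepsilon$-validity refers to coverage given $\mathcal A$.

Let $q(z)=P[z+\omega\in K]$ and $T=\|V^{1/2}\nabla\log q(Z)\|$. This statistic does not involve $(\mu,\Sigma)$. It can be computed from the mean of a truncated normal, because $\gamma V\nabla\log q(z)=\mathrm E[\omega\mid z+\omega\in K]$. Define
$$
\mathrm{CI}^R_\varepsilon=\Big[\eta'(Z-\omega/\gamma)\pm\Big\{\varepsilon T+\Big(\sqrt{1+1/\gamma}+\varepsilon/\gamma\Big)\sqrt{2\log(3/\alpha)}\Big\}\Big].
$$
The center is the data-splitting statistic of Rasines and Young (2023). The term $\varepsilon T$ accounts for its unknown dependence on the selection.

**Theorem 3.4** (Randomized selection). *Let $\delta\in(0,1)$.*

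*(a) On every cell, $\mathrm{CI}^R_\varepsilon$ is $\varepsilon$-valid. With conditional probability at least $1-\delta$,*
$$
T^2\le(2/\gamma)\log\{1/(\delta P[\mathcal A])\}.
$$

*(b) Let $\mathcal A$ be any selection event for which $P[\mathcal A\mid Z=z]$ is a fixed log-concave function of $z$. Let $(1-\varepsilon/2)V\preceq\Sigma\preceq V$ and $b=V^{-1/2}(\mathrm E[Z\mid\mathcal A]-\mu)$. Every $\varepsilon$-valid interval satisfies*
$$
P_{\mu,\Sigma}\big[\,|C|\ge(\delta/16)\max(1,\varepsilon\|b\|)\mid\mathcal A\big]\ge1-2\alpha-\delta .
$$
*This remains true if coverage is required only at parameters under which $\mathcal A$ has probability at least $(1-\delta)P_{\mu,\Sigma}[\mathcal A]$.*

See Appendix A.4 for a proof. Part (b) covers the ordinary Lasso and all additive log-concave randomizations. It says that an interval for one coefficient must pay for the selection bias of the whole vector. Its last sentence shows that this cost does not come from parameters under which the observed model is much less likely.

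### 3.5 The size of the price

Let $\gamma=0$ denote the ordinary Lasso, and let all coordinates be penalized. Consider families of intervals with one $\varepsilon$-valid interval for each cell.

We say that length $\ell$ is *necessary* if, for each $\delta>0$, there is $c>0$ such that every family has $|C|\ge c\ell$ with probability at least $1-2\alpha-\delta$. It is *sufficient* if our intervals have length $O_p(\ell)$. Constants may depend on $\alpha$, $\gamma$ and $C_0$, but not on $p$ or $\varepsilon$.

**Corollary 3.5** (Orders of magnitude). *Let $p\ge2$, and let the eigenvalues of $H$ and $V$ lie in $[1/C_0,C_0]$.*

*(a) If $\mu=0$, $\Sigma=V$ and $\gamma=0$, then length $1+\varepsilon\lambda^2|\hat M|/\sqrt{\log p}$ is necessary.*

*(b) If $\gamma>0$, then length $1+\varepsilon\sqrt{|\hat M|\log p}$ is sufficient for all $\mu$ and $\Sigma\in\mathcal S_\varepsilon$. If $\mu=0$ and $\Sigma=V$, then length $1+\varepsilon\lambda\sqrt{|\hat M|}$ is necessary.*

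*(c) Let $H=V=\Sigma=I$, $\tau=\mu_1$, $\mu_1-\lambda\to\infty$, and $\mu_j=0$ for $j\ge2$. Suppose that*
$$
k\equiv2(p-1)\Phi(-\lambda/\sqrt{1+\gamma})\to\infty,\qquad k/p\to0 .
$$
*Then the lengths in the table of Section 1 are asymptotically necessary and sufficient.*

The proof is in Appendix A.5. Take the usual order $\lambda\asymp\sqrt{\log p}$ and any well-conditioned design under the global null. The ordinary Lasso then costs at least $\varepsilon|\hat M|\sqrt{\log p}$. The randomized Lasso costs $\varepsilon\sqrt{|\hat M|\log p}$, up to constants.

## 4 Survey samples

### 4.1 The microdata do not help

A survey provides more than the vector $Z$. In Example 2, the additional data cannot reduce the price. Let $Z=n^{-1/2}\sum_i\xi_i$ and $\mu=n^{-1/2}\sum_im_i$, and let selection depend on the data only through $Z$.

**Proposition 4.1** (One unit per stratum). *Let $C$ be an interval based on $\xi_1,\dots,\xi_n$. Suppose it has conditional coverage at least $1-\alpha$ for all $m_1,\dots,m_n$ and all $\Sigma\in\mathcal S_\varepsilon$. Then, for every $n$, it obeys the lower bounds of Section 3 in every population with equal stratum means and $\Sigma=V$.*

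See Appendix A.6. With two independent, labelled units per stratum, one can instead select on the first units and compute a Wald interval from the second. A conservative variance is then harmless. For SI, designs with one and with two units per stratum therefore differ by a factor that grows with the size of the selected model.

### 4.2 Survey logit and average marginal effects

Let $\hat\theta$ minimize $n^{-1}\sum_iw_ig(y_i,x_i'\theta)$ plus $\lambda n^{-1/2}$ times the $\ell_1$ norm of the slopes. Let $\theta_n^M$ be the vector supported on $M$ that solves $\mathrm ES_M(\theta)=0$. The target is $\psi_n(\theta_n^M)$ for a smooth function $\psi_n$. Examples are a coefficient and the weighted sample average marginal effect of a binary regressor in a logit model,
$$
\psi_n(\theta)=\frac{\sum_iw_i\{\Lambda(x_i'\theta)|_{x_{ij}=1}-\Lambda(x_i'\theta)|_{x_{ij}=0}\}}{\sum_iw_i},\qquad \Lambda(t)=\frac{e^t}{1+e^t}.
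$$

Following JT, use the one-step estimator $\tilde\psi=\psi_n(\hat\theta)+\dot\psi_{n,M}'\hat H_M^{-1}S_M$, with all terms evaluated at $\hat\theta$. Let $\hat\sigma$ be the sandwich standard error of $n^{1/2}\tilde\psi$. Compute (3.1) with these inputs:

- $H$ and $V$ are replaced by $\hat H(\hat\theta)$ and $\hat I(\hat\theta)$.
- $\eta$ is $(\hat H_M^{-1}\dot\psi_{n,M},0)/\hat\sigma$.
- The slacks are $n^{1/2}|\hat\theta_j|$ for active slopes and $\lambda\mp n^{1/2}S_j(\hat\theta)$ for inactive ones, each divided by its nominal standard error.

Report $\tilde\psi+n^{-1/2}\hat\sigma x$ for the values of $x$ accepted in (3.1).

**Assumption 2** (Survey GLM).

*(a) The dimension $p$ is fixed, $(w_i,x_i,y_i)$ are uniformly bounded, $w_i>0$, and $\theta_n\to\theta_*$.*

*(b) The loss $g(y,t)$ is convex in $t$, with three derivatives in $t$ that are bounded on bounded sets.*

*(c) The limits $H$, $V$ and $\Sigma$ exist and are positive definite, and $\Sigma\in\mathcal S_\varepsilon$.*

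*(d) The gradient $\dot\psi_n$ converges in probability, uniformly near $\theta_*$, to a continuous function whose $M$-block is nonzero at $\theta_*$.*

**Proposition 4.2** (Asymptotic validity). *Let Assumption 2 hold, and let $\liminf P[\hat M=M,\hat{\mathsf s}=\mathsf s]>0$. Conditional on this event, the lower limit of the coverage of the reported interval is at least $1-\alpha$. If $\theta_n=n^{-1/2}\beta$, the conditional coverage of the plug-in interval converges to its value in the Gaussian experiment with $\mu=H\beta$.*

The proof is in Appendix A.7. With $\varepsilon=1$, the procedure needs only the weights, and not the stratum labels. By Proposition 3.1, the plug-in interval can have arbitrarily low asymptotic coverage in Example 1.

## 5 Conclusion

A conservative variance does not give conservative selective inference. Valid inference is still possible, and (1.1) is its optimal length for a well-conditioned Lasso. Randomization reduces the dependence on the number of selected noise variables from linear to square root.

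Our results for growing $p$ concern the Gaussian experiment, while the extension to non-Gaussian samples keeps $p$ fixed. We condition on the selected signs throughout, and we have not optimized the constants.

## References

Abadie, A., Imbens, G. W. and Zheng, F. (2014), 'Inference for Misspecified Models with Fixed Regressors', *Journal of the American Statistical Association* **109**, 1601–1614.

Ascolani, F., Lavenant, H. and Zanella, G. (2024), 'Entropy Contraction of the Gibbs Sampler under Log-Concavity', arXiv:2410.00858.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020), 'Uniformly Valid Confidence Intervals Post-Model-Selection', *The Annals of Statistics* **48**, 440–463.

Bakry, D., Gentil, I. and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Springer.

Bauerschmidt, R. and Bodineau, T. (2019), 'A Very Simple Proof of the LSI for High Temperature Spin Systems', *Journal of Functional Analysis* **276**, 2582–2588.

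Brascamp, H. J. and Lieb, E. H. (1976), 'On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems', *Journal of Functional Analysis* **22**, 366–389.

Dharamshi, A., Neufeld, A., Gao, L. L., Witten, D. and Bien, J. (2024), 'Decomposing Gaussians with Unknown Covariance', arXiv:2409.11497.

Ingster, Y. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer.

Jasiak, J. and Tuvaandorj, P. (2023), 'Penalized Likelihood Inference with Survey Data', arXiv preprint.

Kivaranovic, D. and Leeb, H. (2021), 'On the Length of Post-Model-Selection Confidence Intervals Conditional on Polyhedral Constraints', *Journal of the American Statistical Association* **116**, 845–857.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016), 'Exact Post-Selection Inference, with Application to the Lasso', *The Annals of Statistics* **44**, 907–927.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025), 'Data Fission: Splitting a Single Data Point', *Journal of the American Statistical Association* **120**, 135–146.

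Low, M. G. (1997), 'On Nonparametric Confidence Intervals', *The Annals of Statistics* **25**, 2547–2554.

Neufeld, A., Perry, R. and Witten, D. (2026), 'Inference Conditional on Selection: A Review', arXiv:2604.09779.

Neyman, J. (1923), 'On the Application of Probability Theory to Agricultural Experiments', translated in *Statistical Science* **5** (1990), 465–472.

Perry, R., Panigrahi, S. and Witten, D. (2026), 'Post-Selection Inference for Penalized M-Estimators via Score Thinning', arXiv:2601.13514.

*Poisson Geometry of Selective Inference in Proportional Dimensions*, arXiv:2612.41785.

Prékopa, A. (1973), 'On Logarithmic Concave Measures and Functions', *Acta Scientiarum Mathematicarum* **34**, 335–343.

Rasines, D. G. and Young, G. A. (2023), 'Splitting Strategies for Post-Selection Inference', *Biometrika* **110**, 597–614.

Russo, D. and Zou, J. (2020), 'How Much Does Your Data Exploration Overfit? Controlling Bias via Information Usage', *IEEE Transactions on Information Theory* **66**, 302–323.

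Taylor, J. and Tibshirani, R. (2018), 'Post-Selection Inference for $\ell_1$-Penalized Likelihood Models', *Canadian Journal of Statistics* **46**, 41–61.

Tian, X. and Taylor, J. (2018), 'Selective Inference with a Randomized Response', *The Annals of Statistics* **46**, 679–710.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018), 'Uniform Asymptotic Inference and the Bootstrap after Model Selection', *The Annals of Statistics* **46**, 1255–1287.

Wooldridge, J. M. (2001), 'Asymptotic Properties of Weighted M-Estimators for Standard Stratified Samples', *Econometric Theory* **17**, 451–470.

## A Proofs

In A.2–A.4 we replace $Z$ by $V^{-1/2}Z$. Thus $V=I$, the vectors $\eta$ and $a_j$ have unit length, and $r_j=a_j'\eta$. We write $Q_{\mu,\Sigma}$ for the law of $Z$ given selection.

### A.1 Proposition 3.1

The cell is $\{z_1>\lambda,\ |z_2|<\lambda\}$. The plug-in pivot uses only the first constraint. Fix $\mu_2=\lambda+t$ with $t>0$, and let $\mu_1\to\infty$. The coverage converges to
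$$
P\big[\,|Z_1-\mu_1|\le\Phi^{-1}(1-\alpha/2)\ \big|\ |Z_2|<\lambda\big].
$$
Write $Z_1-\mu_1=-\frac{\varepsilon}{2-\varepsilon}(Z_2-\mu_2)+N$, where $N$ is centered normal and independent of $Z_2$. On the conditioning event, the first term exceeds $\varepsilon t/(2-\varepsilon)$. The limiting coverage therefore tends to zero as $t\to\infty$. ∎

### A.2 Theorem 3.2

Let $w=\Sigma\eta$, $\sigma^2=\eta'w\in[1-\varepsilon,1]$ and $X=\eta'Z$. Since $\|\Sigma-(1-\varepsilon/2)I\|\le\varepsilon/2$,
$$
|a_j'w-(1-\varepsilon/2)r_j|\le\varepsilon/2 .
$$
Put $\rho_\pm=\sup\{t\ge0:Z\pm tw\in K\}$. Then $1/\rho_\pm=\max_j(\mp a_j'w)_+/u_j$, so $\underline\rho_\pm\le\rho_\pm\le\bar\rho_\pm$.

Suppose $\sigma>0$. The vector $Z-wX/\sigma^2$ is independent of $X$. Given this vector and selection, $X$ is a $N(\tau,\sigma^2)$ variable truncated to an interval. The endpoints of that interval are $X-\sigma^2\rho_-$ and $X+\sigma^2\rho_+$. A change of variables shows that the conditional CDF at the observed $X$ is $I_-/(I_-+I_+)$, where
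$$
I_\pm=\int_0^{\rho_\pm}e^{\pm(\tau-X)t-\sigma^2t^2/2}dt .
$$
This ratio is uniformly distributed. With conditional probability $1-\alpha$, therefore, $I_->\alpha^*I_+$ and $I_+>\alpha^*I_-$. Since
$$
\underline I_\pm(\tau-X)\le I_\pm\le\bar I_\pm(\tau-X),
$$
both inequalities in (3.1) then hold strictly at $x=\tau-X$.

If $\sigma=0$, then $\varepsilon=1$ and $X=\tau$. In that case $\bar\rho_\pm=\infty$ and $\bar I_\pm(0)=\infty$, so $\tau$ is covered.

For (3.2), let $\rho=1/\max(1,D)$, so that $\rho\le\min(1,\underline\rho_\pm)$. For $x>0$,
$$
\bar I_-(x)\le1/x,\qquad \underline I_+(x)\ge e^{-1/2}(e^{x\rho}-1)/x .
$$
An accepted $x$ thus satisfies $e^{x\rho}\le1+e^{1/2}/\alpha^*\le4/\alpha$. The case $x<0$ is symmetric. ∎

### A.3 Theorem 3.3

Fix $\delta\in(0,1/6)$ and write $P=Q_{\mu,\Sigma}$. Call a law *admissible* if it equals $Q_{\mu',\Sigma'}$ for some $\mu'$ and $\Sigma'\in\mathcal S_\varepsilon$. Let $c_j=|r_j|+\varepsilon$, and discard the indices with $c_j=0$. If none remains, then $D=0$ and Step 1 suffices.

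**Step 1: A constant lower bound.** The admissible law $P'=Q_{\mu\pm\delta\Sigma\eta,\Sigma}$ is the tilt of $P$ by $e^{\pm\delta\eta'z}$. Its target differs from $\tau$ by $\delta\eta'\Sigma\eta\ge\delta/2$.

By Lemma B.1, $\eta'Z$ has variance at most one under every such tilt. Hence $\mathrm{KL}(P\|P')\le\delta^2/2$, and Pinsker's inequality gives $\mathrm{TV}(P,P')\le\delta/2$. By Lemma B.4, $|C|\ge\delta/2$ with probability at least $1-2\alpha-\delta$.

**Step 2: Moving the target through one constraint.** Let $Q$ be a tilt of $P$ by $e^{-\vartheta u_j}$ with $\vartheta\ge0$. Suppose that $Q[u_j\le c_j/t]\ge\delta$ for some $t>0$. We claim that there is an admissible $Q'$, with target $\tau'$, such that
$$
\mathrm{TV}(Q,Q')\le3\delta,\qquad|\tau'-\tau|\ge\delta^3t/96 . \tag{A.1}
$$

Put $y=c_j/t$. By Lemma B.1(c), $Q[u_j>x]\le e^{-\delta x/y}$ for $x\ge y$. Hence $\mathrm E_Qu_j\le2y/\delta$.

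Apply Lemma B.3 to $Q$ with $a=a_j$. The two numbers $\eta'\Sigma_\pm a_j$ differ by at least $\delta\varepsilon/8$. Choose $\Sigma'\in\{\Sigma_+,\Sigma_-\}$ with $|\eta'\Sigma'a_j|\ge\delta\varepsilon/16$, and let $W$ be the corresponding quadratic. Since $\|\Sigma'-I\|\le\varepsilon$, we also have $|\eta'\Sigma'a_j|\ge|r_j|-\varepsilon$. Considering the cases $|r_j|\ge2\varepsilon$ and $|r_j|<2\varepsilon$ gives
$$
|\eta'\Sigma'a_j|\ge\delta c_j/48 .
$$

Let $h=\delta^2/y$. For $l=0,1$, let $Q_l$ be the tilt of $Q$ by $\exp(-lhu_j-W)$. The exponent is nonpositive, so (B.1) gives
$$
\mathrm{TV}(Q,Q_l)\le h\mathrm E_Qu_j+\mathrm E_QW\le3\delta .
$$
By (B.2), both laws are admissible with covariance parameter $\Sigma'$. Their mean parameters differ by $h\Sigma'a_j$, so their targets differ by at least $h\delta c_j/48=\delta^3t/48$. At least one of them satisfies (A.1).

**Step 3: The critical scale.** Let $A=4\kappa/\delta$ and $p_j(t)=P[u_j\le c_j/t]$. Each $p_j$ is continuous, with limits $1$ at $t=0$ and $0$ at $t=\infty$. We can therefore fix $t>0$ such that
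$$
\max_jp_j(t)\le\delta,\qquad\sum_jp_j(t)\le A,
$$
with equality in at least one of the two. Write $p_j=p_j(t)$ and $y_j=c_j/t$.

For $R\ge1$, Lemma B.1(c) gives
$$
P[u_j\le y_j/R]\le-\log(1-p_j)/R\le2p_j/R .
$$
Taking $R=2A/\delta$ and summing over $j$ yields
$$
P[D>8\kappa t/\delta^2]\le\delta . \tag{A.2}
$$

**Step 4: Hiding the constraint.** We construct a mixture of admissible laws within total variation distance $5\delta$ of $P$. Every component will have a target at distance at least $\delta^3t/96$ from $\tau$.

If some $p_j=\delta$, apply Step 2 with $Q=P$. Otherwise $\sum_jp_j=A$, and we proceed as follows.

For each $j$ with $p_j>0$, choose a tilt $Q_j$ of $P$ by $e^{-\vartheta_ju_j}$, $\vartheta_j\ge0$, such that $Q_j[u_j\le y_j]=\delta$. This is possible because that probability is continuous in $\vartheta_j$, starts at $p_j\le\delta$, and tends to one.

The density $L_j=dQ_j/dP$ is a nonincreasing function of $u_j$. On $\{u_j>y_j\}$, it therefore satisfies
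$$
p_jL_j\le\mathrm E_P[L_j1(u_j\le y_j)]=\delta .
$$
Define $G_j=(p_j/A)L_j1(u_j>y_j)$ and $G=\sum_jG_j$. Then
$$
0\le G_j\le\delta/A,\qquad\mathrm E_PG=1-\delta,\qquad\sum_j\mathrm E_PG_j^2\le\delta/A .
$$

Under Assumption 1, each $G_j$ depends on one coordinate of $BZ$, and at most two indices $j$ share a coordinate. The condition number of $B\Sigma B'$ is at most $2\kappa$. Lemma B.2 gives
$$
\mathrm{Var}_P(G)\le4\kappa\sum_j\mathrm E_PG_j^2\le\delta^2 .
$$
For a general cell, the same bound with $\kappa=m$ follows from the Cauchy–Schwarz inequality.

The mixture $\bar Q=\sum_j(p_j/A)Q_j$ has density at least $G$ with respect to $P$. Hence
$$
\mathrm{TV}(P,\bar Q)\le\mathrm E_P(1-G)_+\le\delta+\mathrm{Var}_P(G)^{1/2}\le2\delta .
$$
Replacing each $Q_j$ by the law $Q_j'$ from Step 2 adds at most $3\delta$. This gives the required mixture.

**Step 5: Completing the proof.** Apply Lemma B.4 to whichever of Steps 1 and 4 gives the larger separation. With probability at least $1-2\alpha-5\delta$,
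$$
|C|\ge\max(\delta/2,\ \delta^3t/96).
$$
Together with (A.2), this gives $|C|\ge\delta^5\max(1,D)/(768\kappa)$ with probability at least $1-2\alpha-6\delta$. Replace $\delta$ by $\delta/6$. ∎

### A.4 Theorem 3.4

**Part (a).** Let $v=\mathrm E[\nabla\log q(Z)\mid\mathcal A]$. Gaussian integration by parts gives
$$
\mathrm E[Z-\mu\mid\mathcal A]=\Sigma v,\qquad\mathrm E[\omega\mid\mathcal A]=\gamma v .
$$
For $X=\eta'(Z-\omega/\gamma)$, it follows that
$$
|\mathrm E[X\mid\mathcal A]-\tau|=|\eta'(\Sigma-I)v|\le\varepsilon\|v\|\le\varepsilon\,\mathrm E[T\mid\mathcal A]. \tag{A.3}
$$

The Hessian of $\log q$ at $z$ is $\gamma^{-2}\{\mathrm{Cov}(\omega\mid z+\omega\in K)-\gamma I\}$. By Lemma B.1, it lies between $-I/\gamma$ and $0$. Thus $T$ is a $(1/\gamma)$-Lipschitz function of $Z$.

Write $Z=\mu+\Sigma^{1/2}N_1$ and $\omega=\gamma^{1/2}N_2$. Given $\mathcal A$, the pair $(N_1,N_2)$ is standard normal restricted to a convex set. As functions of this pair, $X$ and $T$ have Lipschitz constants at most $\sqrt{1+1/\gamma}$ and $1/\gamma$.

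Let $x=\sqrt{2\log(3/\alpha)}$. By Lemma B.1(b), with conditional probability at least $1-\alpha$,
$$
|X-\mathrm E[X\mid\mathcal A]|\le x\sqrt{1+1/\gamma}\quad\text{and}\quad\mathrm E[T\mid\mathcal A]\le T+x/\gamma .
$$
With (A.3), this proves validity.

The bound on $T$ uses the usual information bound on selection bias (compare Russo and Zou, 2020). For any vector $l$, Jensen's inequality gives
$$
l'\mathrm E[\omega\mid z+\omega\in K]\le\gamma\|l\|^2/2+\log(1/q(z)).
$$
Optimizing over $l$ yields $T^2\le(2/\gamma)\log(1/q(Z))$. Finally,
$$
P\big[q(Z)\le\delta P[\mathcal A]\mid\mathcal A\big]=\mathrm E\big[q(Z)1(q(Z)\le\delta P[\mathcal A])\big]/P[\mathcal A]\le\delta .
$$

**Part (b).** The law of the randomization given $Z$ and $\mathcal A$ is free of $(\mu,\Sigma)$. It suffices to compare laws of $Z$.

Step 1 of A.3 applies and gives separation $\delta/2$. Choose its sign so that $\pm\eta'b\ge0$. By Jensen's inequality, that alternative multiplies $P[\mathcal A]$ by at least $e^{-\delta^2/2}\ge1-\delta$.

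If $b\ne0$, apply Lemma B.3 to $Q_{\mu,\Sigma}$, whose mean is $\bar z=\mu+b$. Take $a=\Sigma^{-1}b/\|\Sigma^{-1}b\|$, and choose the sign with $\pm\eta'a\ge0$. Call the resulting matrix $\Sigma'$. Tilting by $e^{-W}$ gives a law $Q_{\mu',\Sigma'}$ within total variation distance $\delta$. By (B.2),
$$
\Sigma'^{-1}(\bar z-\mu')=\Sigma^{-1}b,\qquad\text{so that}\qquad\mu'-\mu=(\Sigma-\Sigma')\Sigma^{-1}b .
$$
Therefore
$$
|\eta'(\mu'-\mu)|\ge\delta\varepsilon\|\Sigma^{-1}b\|/16\ge\delta\varepsilon\|b\|/16 .
$$
Lemma B.4, applied to the alternative with the larger separation, proves the bound.

For the last assertion, note that $\phi_{\mu',\Sigma'}/\phi_{\mu,\Sigma}=c_0e^{-W}$. Evaluating at $\bar z$ gives
$$
c_0=\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{1/2}\exp\{\tfrac12b'\Sigma^{-1}(\Sigma-\Sigma')\Sigma^{-1}b\}\ge1 .
$$
Hence $P_{\mu',\Sigma'}[\mathcal A]/P_{\mu,\Sigma}[\mathcal A]=c_0\mathrm E[e^{-W}\mid\mathcal A]\ge1-\delta$. ∎

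### A.5 Corollary 3.5

The conditional bounds of Theorems 3.3 and 3.4 may be averaged over cells. It remains to evaluate $D$, $T$ and $b$.

Let $Y=Z+\omega$, with $\omega=0$ if $\gamma=0$. On the cell $(M,\mathsf s)$,
$$
\mathsf s'H_M^{-1}Y_M=\|\hat\beta_M\|_1+\lambda\mathsf s'H_M^{-1}\mathsf s\ge\lambda|M|/C_0 .
$$
Also $\|H_M^{-1}\mathsf s\|\le C_0\sqrt{|M|}$. If $\mu=0$ and $\Sigma=V$, then $\mathrm E[Z\mid Y]=Y/(1+\gamma)$. Consequently,
$$
\|\mathrm E[Z\mid Y\in K]\|\ge\frac{\lambda\sqrt{|M|}}{C_0^2(1+\gamma)} . \tag{A.4}
$$

**Part (a).** Let $f_j$ be the conditional density of $u_j$ at $0+$, and put $\Gamma_K=\sum_jf_j$. Define
$$
\nu=(B^{-1})'V^{-1}\mathrm E[Z\mid K].
$$
Integrate the $i$-th partial derivative of the conditional density of $BZ$ over its box. This shows that $|\nu_i|$ is at most the sum of the marginal densities of $(BZ)_i$ at the finite endpoints of $J_i$.

The normalized slacks differ from the raw ones by factors bounded above and below. Hence
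$$
\Gamma_K\ge c\|\nu\|_1\ge c\|\nu\|^2/\|\nu\|_\infty .
$$
By (A.4), $\|\nu\|^2\ge c\lambda^2|M|$. The form of $B^{-1}$ gives
$$
\|\nu\|_\infty\le\mathrm E\big[\max(\|V^{-1}Z\|_\infty,\|HV^{-1}Z\|_\infty)\mid K\big].
$$
The random variable inside does not depend on the cell, and its unconditional mean is $O(\sqrt{\log p})$. By Markov's inequality,
$$
\Gamma_K\ge c_\delta\lambda^2|M|/\sqrt{\log p}
$$
outside a collection of cells of total probability $\delta$.

Fix a cell with $\Gamma_K>0$. For $R\ge1$, put $y=R/\Gamma_K$ and $N=\sum_j1(u_j\le y)$. Lemma B.1(c) gives $P[u_j>y\mid K]\le e^{-f_jy}$. There are two cases.

- If some $f_jy\ge\sqrt R$, then $P[N=0\mid K]\le e^{-\sqrt R}$.
- Otherwise $\mathrm E[N\mid K]\ge\sum_jf_jy/(1+f_jy)\ge\sqrt R/2$. Lemma B.2 gives $\mathrm{Var}(N\mid K)\le2\kappa\mathrm E[N\mid K]$. Chebyshev's inequality then gives $P[N=0\mid K]\le4\kappa/\sqrt R$.

For large $R$, therefore, $D\ge\varepsilon\Gamma_K/R$ with conditional probability at least $1-\delta$. Theorem 3.3 completes the proof.

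**Part (b).** Necessity follows from (A.4) and Theorem 3.4(b).

At most $(2p)^l$ cells have $|M|=l$. The cells with probability below $(\delta/2)(4p)^{-|M|}$ thus have total probability at most $\delta$. Theorem 3.4(a) gives $T=O_p(1+\sqrt{|\hat M|\log p})$, which proves sufficiency.

**Part (c).** We have $\lambda^2\sim2(1+\gamma)\log(p/k)$. The first variable is selected with probability tending to one, and $|\hat M|/k\to1$ in probability.

Let $\gamma=0$. The slack of the first variable diverges, and $r_j=0$ for all other constraints. For $j\ge2$ and fixed $x>0$, Mills' ratio gives
$$
P\big[\,\big||Z_j|-\lambda\big|\le x/(k\lambda)\big]\sim2x/p .
$$
By independence, $k\lambda\min_{j\ge2}\big||Z_j|-\lambda\big|$ converges to an exponential variable. Hence $\max(1,D)$ is of exact order $1+\varepsilon k\lambda$ in probability. Apply Theorems 3.2 and 3.3 with $\kappa=1$.

Let $\gamma>0$. Each selected noise variable has $|b_j|\ge\lambda/(1+\gamma)$, so Theorem 3.4(b) gives necessity. At most $(ep/k)^{2k}$ cells have $|M|\le2k$. As in part (b), $T=O_p(\sqrt{k\log(p/k)})$, which gives sufficiency.

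The first column of the table is the case $\varepsilon=0$. ∎

### A.6 Proposition 4.1

Given $\mu$ and $\Sigma\in\mathcal S_\varepsilon$, draw independent $\zeta_i\sim N(0,V-\Sigma)$. Set $m_i=n^{-1/2}\mu+\zeta_i-\bar\zeta$.

Then $Z\sim N(\mu,\Sigma)$ is independent of the $\zeta_i$. The target and the probability of selection do not depend on them. Conditional coverage is therefore preserved by averaging over the $\zeta_i$.

After averaging, the residuals $\xi_i-\bar\xi$ are independent of $Z$. They have the law of the residuals of $n$ independent $N(0,V)$ vectors, whatever $(\mu,\Sigma)$ may be. They thus act as independent randomization, and $C$ is an $\varepsilon$-valid interval in the experiment of Section 2.

At $\Sigma=V$, the $\zeta_i$ vanish. The averaged law is then the actual law of the survey with equal stratum means. ∎

### A.7 Proposition 4.2

By the Lindeberg theorem, $G_n=n^{1/2}S(\theta_n)\xrightarrow{d}N(0,\Sigma)$. Taylor expansion and the law of large numbers give, uniformly over bounded $v$,
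$$
n^{1/2}S(\theta_n+n^{-1/2}v)=G_n-Hv+o_p(1). \tag{A.5}
$$
At these points, $\hat H$ and $\hat I$ converge to $H$ and $V$. Convexity and $H\succ0$ imply $n^{1/2}(\hat\theta-\theta_n)=O_p(1)$. Since the selection probability is bounded away from zero, $n^{1/2}\theta_{n,-M}$ is bounded.

Let $\check\theta$ be supported on $M$ and solve $n^{1/2}S_M(\check\theta)=\lambda\mathsf s$. By (A.5) and convexity, it exists uniquely with probability tending to one, and $n^{1/2}(\check\theta-\theta_n)=O_p(1)$. By the Karush–Kuhn–Tucker conditions, selection occurs exactly when the slopes of $\check\theta$ in $M$ have signs $\mathsf s$ and $n^{1/2}\|S_{-M}(\check\theta)\|_\infty\le\lambda$. On that event $\hat\theta=\check\theta$.

Put $Z_n=G_n+n^{1/2}H\theta_n$. Then (A.5) gives
$$
n^{1/2}\check\theta_M=H_M^{-1}(Z_{n,M}-\lambda\mathsf s)+o_p(1),\qquad
n^{1/2}S_{-M}(\check\theta)=Z_{n,-M}-H_{-M,M}\,n^{1/2}\check\theta_M+o_p(1).
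$$
These are the quantities in (2.1). The population version of (A.5) shows that $\theta_n^M$ exists for large $n$, and that its $M$-block satisfies
$$
n^{1/2}(\theta^M_n)_M=H_M^{-1}(n^{1/2}H\theta_n)_M+o(1).
$$
Evaluating the one-step estimator at $\check\theta$, we obtain
$$
n^{1/2}\{\tilde\psi-\psi_n(\theta_n^M)\}=\dot\psi_M(\theta_*)'H_M^{-1}G_{n,M}+o_p(1).
$$

Each raw slack is thus a fixed linear function of $G_n$, plus a deterministic offset, plus $o_p(1)$. Along any subsequence, pass to a further subsequence on which each offset converges in $(-\infty,\infty]$. Constraints with infinite limits drop out. The limiting cell has positive probability and a null boundary.

Conditional on selection, the studentized error, the reciprocal slacks and the estimated $r_j$ therefore converge jointly to their counterparts in the Gaussian experiment. In these variables, $\underline I_\pm$ is continuous, and $\bar I_\pm$ is lower semicontinuous by Fatou's lemma. The strict versions of the inequalities in (3.1) define an open set. By A.2, its limiting probability is at least $1-\alpha$. The portmanteau theorem proves the first claim.

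If $\theta_n=n^{-1/2}\beta$, then $Z_n\xrightarrow{d}N(H\beta,\Sigma)$. The second claim follows by applying the continuous mapping theorem to the plug-in pivot. ∎

## B Supplementary lemmas

The first lemma collects published facts. See Brascamp and Lieb (1976) for (a), Bakry et al. (2014) for (b), and Prékopa (1973) for (c).

**Lemma B.1.** *Let $Q$ have density proportional to $q\phi_{\mu,\Sigma}$, where $q$ is log-concave.*

*(a) For smooth $f$, $\mathrm{Var}_Qf\le\mathrm E_Q[\nabla f'\Sigma\nabla f]$. In particular, $\mathrm{Cov}_Q(Z)\preceq\Sigma$.*

*(b) If $\Sigma\preceq I$ and $f$ is $1$-Lipschitz, then $Q[f-\mathrm E_Qf>x]\le e^{-x^2/2}$ for $x\ge0$.*

*(c) Every nonconstant affine function $u$ of $Z$ has a log-concave density and a log-concave survival function. In particular, if $u>0$ almost surely, then $y\mapsto-\log Q[u>y]$ is convex and vanishes at zero.*

The next proof adapts the decomposition of Bauerschmidt and Bodineau (2019). Ascolani et al. (2024) give related inequalities for Gibbs samplers.

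**Lemma B.2** (Additive functions of a truncated normal). *Let $U$ be a nondegenerate normal vector conditioned on a product of intervals. Let $\kappa$ be the condition number of its covariance before conditioning. For bounded measurable functions $g_i$,*
$$
\mathrm{Var}\Big(\sum_ig_i(U_i)\Big)\le\kappa\sum_i\mathrm{Var}(g_i(U_i)).
$$

*Proof.* Let $\Omega$ be the precision matrix before conditioning, and let $l=\lambda_{\min}(\Omega)$. Take $L>\lambda_{\max}(\Omega)$ and put $J=LI-\Omega$. Define
$$
h=JU+J^{1/2}N,
$$
where $N$ is an independent standard normal vector.

Given $h$, the density of $U$ on the box is proportional to $\exp\{-L\|u\|^2/2+(h+h_0)'u\}$ for a fixed vector $h_0$. The coordinates are thus conditionally independent, with variances at most $1/L$. Put $v_i=\mathrm{Var}(g_i(U_i)\mid h)$. Then $\mathrm{Var}(\sum_ig_i\mid h)=\sum_iv_i$.

Let $\Psi(h)=\mathrm E[\sum_ig_i\mid h]$. Its $i$-th partial derivative is $\mathrm{Cov}(g_i,U_i\mid h)$, so $\|\nabla\Psi\|^2\le\sum_iv_i/L$. Apply Lemma B.1(a) to the pair $(U,N)$ and use $\|J\|=L-l$:
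$$
\mathrm{Var}\,\Psi(h)\le\Big(\frac{(L-l)^2}{l}+L-l\Big)\mathrm E\|\nabla\Psi\|^2\le\Big(\frac Ll-1\Big)\sum_i\mathrm Ev_i .
$$
The law of total variance bounds $\mathrm{Var}(\sum_ig_i)$ by $(L/l)\sum_i\mathrm Ev_i$. Now use $\mathrm Ev_i\le\mathrm{Var}(g_i)$ and let $L\downarrow\lambda_{\max}(\Omega)$. ∎

If $F\ge0$ and $Q'$ is the tilt of $Q$ by $e^{-F}$, then $dQ'/dQ\ge e^{-F}$. Consequently,
$$
\mathrm{TV}(Q,Q')\le1-\mathrm E_Qe^{-F}\le\mathrm E_QF . \tag{B.1}
$$

**Lemma B.3** (A rank-one change of covariance). *Let $V=I$ and $(1-\varepsilon/2)I\preceq\Sigma\preceq I$. Let $Q=Q_{\nu,\Sigma}$ arise from a log-concave selection function, and let $\bar z$ be its mean. For a unit vector $a$ and $\delta\in(0,1)$, define*
$$
\Sigma_\pm=\Sigma-\frac{\delta\varepsilon}{16}(\eta\pm a)(\eta\pm a)',\qquad E=\Sigma_\pm^{-1}-\Sigma^{-1},\qquad W(z)=\tfrac12(z-\bar z)'E(z-\bar z).
$$
*Then $\Sigma_\pm\in\mathcal S_\varepsilon$, $W\ge0$, $\mathrm E_QW\le\delta$, and*
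$$
\eta'(\Sigma-\Sigma_\pm)a=\pm\frac{\delta\varepsilon}{16}(1\pm\eta'a)^2 .
$$
*For any real $h$, the tilt of $Q$ by $\exp(-ha'z-W)$ is $Q_{\nu',\Sigma_\pm}$, where*
$$
\Sigma_\pm^{-1}\nu'=\Sigma^{-1}\nu+E\bar z-ha . \tag{B.2}
$$

*Proof.* We have $\|\Sigma-\Sigma_\pm\|\le\delta\varepsilon/4$. Hence $\Sigma_\pm\in\mathcal S_\varepsilon$ and $\Sigma_\pm\succeq I/4$. The matrix $E=\Sigma_\pm^{-1}(\Sigma-\Sigma_\pm)\Sigma^{-1}$ is positive semidefinite, has rank at most one, and has norm at most $2\delta\varepsilon$. By Lemma B.1(a),
$$
\mathrm E_QW=\tfrac12\mathrm{tr}(E\,\mathrm{Cov}_Q(Z))\le\delta .
$$
The formula for $\eta'(\Sigma-\Sigma_\pm)a$ follows by multiplication. Matching the linear and quadratic terms of the log density gives (B.2). ∎

**Lemma B.4** (Testing bound). *Let $C$ be $\varepsilon$-valid, and let $P=Q_{\mu,\Sigma}$ with $\Sigma\in\mathcal S_\varepsilon$. Let $\bar Q$ be a mixture of laws $Q_{\mu',\Sigma'}$, each with $\Sigma'\in\mathcal S_\varepsilon$ and $|\eta'\mu'-\eta'\mu|\ge x$. Then*
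$$
P[|C|\ge x]\ge1-2\alpha-\mathrm{TV}(P,\bar Q).
$$

*Proof.* Consider the event that $C$ contains a point at distance at least $x$ from $\eta'\mu$. It has probability at least $1-\alpha$ under each component of $\bar Q$. Its probability under $P$ is therefore at least $1-\alpha-\mathrm{TV}(P,\bar Q)$. Intersect it with the event $\{\eta'\mu\in C\}$, which has probability at least $1-\alpha$ under $P$. ∎
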